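# A Speed Threshold for Dynamic Tolling on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How slowly can tolls change and still hold selfishly routed traffic at the social optimum? On parallel links, Maheshwari, Kulkarni, Wu and Sastry showed that arbitrarily slow marginal-cost tolls attain mean-square error $O(\mu)$, where $\mu$ is the mean fraction of load discharged per step. They left general networks open. We study their load dynamics on acyclic networks with one source and one destination, logit choices at every node, and bounded nondegenerate noise. We let $\mu\to0$ at fixed steady-state demand. Up to constant factors, the critical toll change per step is $a_*=\mu^{3/2}\sqrt{\log(1/\mu)}$. (i) On a six-link network with linear latencies, every toll policy limited to a small multiple of $a_*$ has long-run error bounded below by a constant. (ii) Whenever the optimum is a hyperbolic unstable equilibrium under constant optimal tolls, error $O(\mu)$ requires changes of order $a_*$. (iii) On every acyclic network, an informed policy limited to a large multiple of $a_*$ attains error $O(\mu)$, which is the best possible order.

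## 1. Introduction

Travelers and traffic authorities both prefer tolls that change slowly. Maheshwari, Kulkarni, Wu and Sastry [11] showed that on parallel links this preference is compatible with efficiency. In their model, travelers arrive at random and choose links by a perturbed best response. Each link discharges a random fraction of its load, with mean $\mu$, and each toll moves toward the marginal cost with step size $a\ll\mu$. The long-run mean-square distance to the social optimum is then $O(\mu+a/\mu)$, so every $0<a\le\mu^2$ gives $O(\mu)$. Their first open direction is to extend this result to general networks, where travelers reconsider their routes at intermediate nodes.

We show that at those timescales the extension is impossible, whatever rule sets the tolls. We also determine, up to constant factors, how much faster the tolls must be. Our lower bounds cover randomized policies that know the instance and observe the whole past, and they hold from every initial condition. The only restriction is a cap $a$ on the change of each toll in one step. On a network of two routes with three links each, the best achievable error falls from order $1$ to order $\mu$ as $a$ crosses a constant-factor window around
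$$a_*=\mu^{3/2}\sqrt{\log(1/\mu)}.$$

The following heuristic explains this value. Loads relax in about $1/\mu$ steps. In that time, noise moves them by about $\sqrt\mu$, and a toll can move by $a/\mu$. If the optimum is unstable, the authority therefore loses control about once in $\exp(\Theta(a^2/\mu^3))$ relaxation times. Regaining control can require a toll change of order one, which takes about $\mu/a$ relaxation times. These two durations balance when $a$ is of order $a_*$.

Our proofs have three ingredients: *(i)* a change of measure showing that noise drives the loads out of reach of any slow toll; *(ii)* an indefinite quadratic form showing that, in the six-link network, the loads cannot return until the tolls have moved by a constant; and *(iii)* a policy that uses very small corrections to hold the costs seen by travelers nearly constant.

Earlier convergence results for tolls on general networks use other models of traveler behavior. Como and Maggistro [8] let tolls respond instantly and let path preferences evolve slowly. Chiu, Maheshwari, Su and Sastry [7] extend slow marginal-cost tolling to arc-based assignment, where the fast variable is the vector of arc-selection preferences. Here, as in [11], the fast variable is the physical load, and travelers respond to it immediately. Our lower bounds therefore do not conflict with those results.

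It is known that real-time routing [5] and delayed information [10] can make traffic oscillate. The linear instability in our example is the classical failure of the secant condition for a three-stage feedback loop [2], and the quadratic form is in the spirit of Smith [12]. Instability alone does not rule out slow tolls: our upper bound stabilizes the optimum with $a/\mu\to0$. That policy uses a washout filter, a standard device in bifurcation control [9].

Finally, our question is related to the control of noisy systems near unstable equilibria. Berglund and Gentz [4] study escape from slowly moving saddles. Cetinkaya and Kishida [6] give conditions under which input constraints prevent the stabilization of linear stochastic systems. Arapostathis, Biswas and Borkar [1] identify three regimes for gradient-like small-noise diffusions with a quadratic control cost. To our knowledge, no earlier work proves a lower bound against all rate-limited toll policies or identifies the threshold $a_*$.

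Sec. 2 describes the model. Sec. 3 states the results and the main ideas, and Sec. 4 concludes. Complete proofs are in the appendix.

### Notations

We write $|\cdot|$ for the Euclidean norm and $\operatorname{diag}(x)$ for the diagonal matrix built from $x$. The constant $C$ may change from line to line. Constants may depend on the instance, but not on $\mu$, the policy or the initial condition. "For small $\mu$" means for all $\mu$ below such a constant.

## 2. Model

Consider a finite acyclic network with link set $E$, source $o$ and destination $d$. Link $e$ runs from node $e^-$ to node $e^+$, and every link lies on a route from $o$ to $d$. Each latency $\ell_e:\mathbb R_+\to\mathbb R_+$ is $C^2$, strictly increasing and convex. At step $n$ the loads are $X(n)\in\mathbb R_+^E$, the tolls are $P(n)\in\mathbb R^E$, and the costs are $c(n)=\ell(X(n))+P(n)$.

**Definition 1 (Perturbed best response).** Fix $\beta\in(0,\infty)$. For a cost vector $c$ and a node $u$, let $Z_u(c)$ be the sum of $\exp(-\beta\sum_{e\in R}c_e)$ over all paths $R$ from $u$ to $d$, with $Z_d=1$. A traveler at $e^-$ takes link $e$ with probability
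$$q_e(c)=\exp(-\beta c_e)\,Z_{e^+}(c)/Z_{e^-}(c).$$

This is the Markovian logit rule of [3]. Fix a demand $D>0$ and put
$$T(c)_{ee'}=q_e(c)\mathbf 1\{e'^+=e^-\},\qquad b(c)_e=Dq_e(c)\mathbf 1\{e^-=o\}.$$
At step $n+1$, a mass $\mu D\xi_0(n+1)$ arrives at $o$, and link $e$ discharges the fraction $\mu\xi_e(n+1)$ of its load. Travelers who have not reached $d$ choose their next link by Definition 1. With $\xi=(\xi_e)_{e\in E}$,
$$X(n+1)=X(n)+\mu\Big[\xi_0(n+1)\,b(c(n))-\big(I-T(c(n))\big)\operatorname{diag}(X(n))\,\xi(n+1)\Big].\tag{1}$$

All the variables $\xi_0(n),\xi_e(n)$ are independent, with laws that depend on neither $n$ nor $\mu$. They have mean one and take values in $[\underline\xi,\overline\xi]\subset(0,\infty)$. We assume that $\operatorname{Var}\xi_e\ge\sigma^2>0$ for $e\in E$ and that $\mu\overline\xi<1$.

An *instance* consists of the network, the latencies, $\beta$, $D$ and these laws. On parallel links, (1) is the load update of [11] with mean arrival $\lambda=\mu D$. Fixing $D$ keeps the social optimum independent of $\mu$.

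**Definition 2 (Toll policy and speed).** Let $\mathcal F_n$ be generated by the noise up to step $n$ and by an independent random seed. A *policy* is any adapted sequence $P(n)$. It has *speed* $a$ if $|P_e(n+1)-P_e(n)|\le a$ for all $e$ and $n$. The initial values $X(0)$ and $P(0)$ are arbitrary and deterministic.

**Definition 3 (Perturbed socially optimal load).** Minimize $\sum_e x_e\ell_e(x_e)+\beta^{-1}\sum_R\phi_R\log\phi_R$ over route flows $\phi\ge0$ of total mass $D$, where $x_e=\sum_{R\ni e}\phi_R$. We write $x^*$ for the resulting load, and set $p_e^*=x_e^*\ell_e'(x_e^*)$ and $c^*=\ell(x^*)+p^*$.

The matrix $T(c)$ is nilpotent, and $h(c)=(I-T(c))^{-1}b(c)\in(0,D]^E$ is the link flow generated by $q(c)$. The optimality conditions make $\phi_R$ proportional to $\exp(-\beta\sum_{e\in R}c_e^*)$, so $x^*=h(c^*)$. Define
$$f(x,c)=b(c)-(I-T(c))x,\qquad F(x,p)=f(x,\ell(x)+p).$$
Then $F(x^*,p^*)=0$, and (1) becomes
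$$X(n+1)=X(n)+\mu\big(v(n)+M(n+1)\big),\qquad v(n)=F(X(n),P(n)),\tag{2}$$
with the martingale difference
$$M(n+1)=(\xi_0(n+1)-1)\,b(c(n))-\big(I-T(c(n))\big)\operatorname{diag}(X(n))\big(\xi(n+1)-\mathbf 1\big).\tag{3}$$

**Definition 4 (Unstable instance).** An instance is *unstable* if $J^*=\partial_xF(x^*,p^*)$ has an eigenvalue with positive real part and none on the imaginary axis.

Parallel-link instances are never unstable. For them $J^*=-I-\beta D(\operatorname{diag}(q)-qq^\top)\operatorname{diag}(\ell'(x^*))$, whose eigenvalues are real and at most $-1$.

The loads are bounded under every policy. Define, in topological order,
$$B_e=(\overline\xi/\underline\xi)\Big(D\mathbf 1\{e^-=o\}+\sum_{e'^+=e^-}B_{e'}\Big).$$
By (1),
$$X_e(n+1)\le(1-\mu\underline\xi)X_e(n)+\mu\overline\xi\Big(D\mathbf 1\{e^-=o\}+\sum_{e'^+=e^-}X_{e'}(n)\Big).$$
Hence $X(n)\in\mathcal B=\prod_e[0,2B_e]$ for all $n\ge n_0$, where $n_0$ is deterministic and does not depend on the policy. In particular, $|v(n)|,|M(n+1)|\le C$ for $n\ge n_0$.

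## 3. Main Results

Sec. 3.1 proves a lower bound for every unstable instance. Sec. 3.2 strengthens it to a constant error on a six-link network, and Sec. 3.3 gives the matching policy. The lower bounds concern
$$\mathrm{Err}=\liminf_{n\to\infty}\frac1n\sum_{m<n}\mathbb E|X(m)-x^*|^2 .$$
They therefore also bound the larger quantity $\limsup_n\mathbb E|X(n)-x^*|^2$ that appears in [11].

### 3.1. Unstable instances

**Theorem 1.** *For every unstable instance and every $\theta>0$ there is $k>0$ such that, for small $\mu$, every policy of speed $ka_*$ has $\mathrm{Err}\ge\mu^\theta$.*

The tolls of a general policy need not approach $p^*$, or any other limit. We therefore follow the drift $v(n)$ instead of the tolls, and measure the distance from equilibrium by
$$\Delta(n)=|X(n)-x^*|+|v(n)|.$$
The proof has two parts.

*Part 1:* A large value of $\Delta$ becomes visible in the loads.

**Lemma 1.** *For every instance and every $\rho>0$ there is $\delta>0$ such that, for small $\mu$, every policy of speed $\mu$ and every $m\ge n_0$ satisfy*
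$$\mathbb E\Big[\sum_{0\le j<1/\mu}|X(m+j)-x^*|^2\,\Big|\,\mathcal F_m\Big]\ge\frac\delta\mu\quad\text{on }\{\Delta(m)\ge\rho\}.$$

*Part 2:* A slow policy cannot keep $\Delta$ small.

**Lemma 2 (Escape).** *For every unstable instance there are $\rho,C_1>0$ with the following property. Let $w=\lceil C_1\mu^{-1}\log(1/\mu)\rceil$. For every $\theta>0$ there is $k>0$ such that, for small $\mu$, every policy of speed $ka_*$ and every $n\ge n_0$ satisfy*
$$\mathbb P\big(\Delta(m)\ge\rho\text{ for some }m\in[n,n+w]\,\big|\,\mathcal F_n\big)\ge\mu^\theta .$$

To prove Lemma 2, we bias the noise along the unstable directions for $O(1/\mu)$ steps. The bias is just strong enough to overpower the tolls, and it costs $O(a^2/\mu^3)$ in relative entropy.

These lemmas imply Theorem 1. Divide the steps after $n_0$ into windows of length $w+\lceil1/\mu\rceil$. In each window, apply Lemma 2 with $\theta/2$, and then Lemma 1 at the first step with $\Delta\ge\rho$. The expected total error in the window is at least $\delta\mu^{\theta/2-1}$. Hence $\mathrm{Err}\ge\mu^{\theta/2}/(C\log(1/\mu))\ge\mu^\theta$.

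### 3.2. A network on which slow tolls fail

Let $o$ and $d$ be joined by two disjoint routes $A$ and $B$, with three links each. On each route the successive latencies are
$$\gamma x,\qquad\gamma x,\qquad x .$$
Let $D=1$. By symmetry, $x_e^*=1/2$ on all six links.

**Theorem 2.** *Fix $\beta>16$ and noise laws as in Sec. 2. For every sufficiently small $\gamma>0$ there are $k,\delta>0$ such that, for small $\mu$, every policy of speed $ka_*$ on this network has $\mathrm{Err}\ge\delta$. Moreover, the long-run average (lower limit) of the expected total latency exceeds its optimal value by at least $\gamma\delta$.*

The proof uses the speed limit only from some deterministic step onward. The rule of [11],
$$P_e(n+1)=(1-a)P_e(n)+aX_e(n)\ell_e'(X_e(n)),$$
eventually changes each toll by at most $Ca$ per step. With $a=\mu^2$, for example, it therefore has error at least $\delta$. So the bound $O(\mu+a/\mu)$ does not extend to (1) on acyclic networks, and no other rule of that speed restores it.

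The additional ingredient is that a trajectory which leaves the optimum cannot come back while the two routes carry nearly equal tolls. Let $\mathcal B^+$ be the set of points within distance one of $\mathcal B$, with the latencies extended linearly.

**Lemma 3 (No return).** *For $\beta>16$ and sufficiently small $\gamma>0$, the six-link instance is unstable. Moreover, for every $\rho_1>0$, every sufficiently small $\kappa>0$ has the following property for small $\mu$. Suppose that, on an interval of steps, $x(n)\in\mathcal B^+$ and*
$$|x(n+1)-x(n)-\mu F(x(n),0)|\le\mu\kappa .$$
*If $|x(m_1)-x^*|\le\kappa$ and $|x(m_2)-x^*|\ge\rho_1$ for some $m_1<m_2$ in the interval, then $|x(n)-x^*|>\kappa$ for all $n\ge m_2$ in the interval.*

Escape typically occurs long before the tolls can move by a constant. Lemma 3 then keeps the loads away from $x^*$ for a constant fraction of the time. The details are in Appendix B.4.

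### 3.3. A matching toll policy

**Theorem 3.** *For every instance there are $K,C>0$ such that, for small $\mu$, some policy of speed $Ka_*$ satisfies*
$$\limsup_{n\to\infty}\mathbb E\big[|X(n)-x^*|^2+|P(n)-p^*|^2\big]\le C\mu$$
*from every initial condition. The policy is randomized and uses knowledge of the instance. Conversely, every policy, of any speed, has $\mathrm{Err}\ge\sigma^2D^2\mu/(2|E|^2)$.*

Mark one outgoing link at each node other than $d$. Let $p_e^\circ=0$ on marked links and $p_e^\circ=\Lambda$ on the others, where $\Lambda$ is a large constant. Brouwer's theorem gives $x^\circ\in[0,D]^E$ with $x^\circ=h(c^\circ)$, where $c^\circ=\ell(x^\circ)+p^\circ$.

Put $a=Ka_*$, $n_1=2\lceil\mu^{-2}\rceil$ and $n_2=\lceil\mu^{-3}\rceil$. The policy waits for a number of steps drawn uniformly from $\{0,\dots,n_2-1\}$. It then repeats the following cycle, whose steps we index by $0\le j<n_2$.

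1. **Reset** ($j<n_1$). Move each toll as far toward $p_e^\circ$ as the cap $a$ allows.
2. **Tracking** ($j\ge n_1$). Let $r(j)$ move linearly from $c^\circ$ at $j=n_1$ to $c^*$ at $j=2n_1$, and then stay at $c^*$. For a constant gain $\Gamma$, set
$$P(j+1)=P(j)-\operatorname{clip}_a\big(\Gamma\mu W(j)\big),\qquad W(j)=\ell(X(j))+P(j)-r(j),$$
where $\operatorname{clip}_a$ truncates each coordinate to $[-a,a]$.

**Lemma 4.** *There are $\Lambda,\Gamma,K,C$ such that the following holds for small $\mu$, conditionally on the waiting time. In every sufficiently late cycle the tolls are bounded by $C$, and*
$$\mathbb E\big[|X(j)-x^*|^2+|P(j)-p^*|^2\big]\le C\mu\qquad\text{for }2n_1\le j<n_2 .$$

The reset makes route choice insensitive to the loads, which removes any oscillation. Tracking then holds the costs near the reference $r(j)$. The corrections it needs are typically of order $\mu^{3/2}$, and with probability at least $1-\mu$ none of them reaches the cap during the cycle.

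For large $n$, the position of $n$ in its cycle is uniform. The first $2n_1$ positions have probability $O(\mu)$ and bounded error, so Lemma 4 gives the upper bound in Theorem 3. The converse is an elementary variance computation, given in Appendix B.6.

The tolls can be kept nonnegative in the long run by adding fixed node-potential differences to them and to $p^*$. This does not change any route choice.

## 4. Conclusions and Future Work

On parallel links, tolls can be arbitrarily slow without losing the error bound $O(\mu)$. On acyclic networks under (1), the speed needed for that bound has order exactly $\mu^{3/2}\sqrt{\log(1/\mu)}$ on every unstable instance, and no instance needs a larger order. Below this threshold, the error on a six-link network stays bounded away from zero.

Three questions remain. Our constants $k$ and $K$ do not match. The policy of Theorem 3 needs $x^*$ and coordinated resets, and we do not know whether a distributed rule attains the same threshold. Finally, our results do not describe the marginal-cost rule of [11] at step sizes above the threshold.

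## Appendix A. Probabilistic tools

We use two standard inequalities.

**(A1) Maximal Azuma–Hoeffding inequality.** If $S$ is a real martingale with $S_0=0$ and $|S_j-S_{j-1}|\le b_j$, then
$$\mathbb P\Big(\max_{j\le m}|S_j|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_{j\le m}b_j^2}\Big).$$

**(A2) Entropy inequality.** For every event $A$, the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is at least $\tilde{\mathbb P}(A)\log(1/\mathbb P(A))-\log2$.

Let $Y(j)$ be vector martingale differences bounded by a constant. Their *filter started at $n$* is given by $N(n)=0$ and $N(j+1)=(1-\mu)N(j)+\mu Y(j+1)$.

**Lemma 5.** *For $\mu\le1/2$, conditionally on $\mathcal F_n$,*
$$\mathbb E|N(j)|^2\le C\mu,\qquad\mathbb P\Big(\max_{n\le j\le n+m}|N(j)|>t\Big)\le C(1+\mu m)\exp\Big(-\frac{t^2}{C\mu}\Big).$$

*Proof.* The first bound follows from the orthogonality of martingale differences. For the second, consider a range $j_0\le j\le j_0+1/\mu$. There
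$$|N(j)|\le\Big|\sum_{i=n+1}^j\mu(1-\mu)^{j_0-i}Y(i)\Big|.$$
The sum is a martingale in $j$, and its squared coefficients add up to at most $16\mu$. Apply (A1) to each coordinate and take a union bound over at most $1+\mu m$ ranges. ∎

## Appendix B. Proofs

Let $\pi_u(e')$ be the probability that a traveler who starts at $u$ and follows $q$ uses link $e'$. Differentiating Definition 1 gives
$$\frac{\partial q_e}{\partial c_{e'}}=-\beta q_e\big(\mathbf 1\{e=e'\}+\pi_{e^+}(e')-\pi_{e^-}(e')\big).\tag{4}$$
The right side is a polynomial in $q$, and its absolute value is at most $\beta q_e$. Hence $h$ is globally Lipschitz, and $f$ and $F$ have bounded first and second derivatives on $\mathcal B\times\mathbb R^E$.

### B.1. Proof of Lemma 1

Both $X$ and $v$ change by at most $C\mu$ per step. Hence
$$\big|\mathbb E[X(m+j)\mid\mathcal F_m]-X(m)-j\mu\,v(m)\big|\le C(j\mu)^2 .$$
Let $t=\min\{1/4,\rho/(32C)\}$.

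If $|X(m)-x^*|\ge t\rho/8$, then $|X(m+j)-x^*|\ge t\rho/16$ whenever $j\mu\le t\rho/(16C)$, which suffices.

Otherwise $|v(m)|\ge\rho/2$. For $t\le j\mu\le2t$ we then have
$$\big|\mathbb E[X(m+j)-x^*\mid\mathcal F_m]\big|\ge t\rho/2-t\rho/8-4Ct^2\ge t\rho/4 .$$
Jensen's inequality completes the proof. ∎

### B.2. Proof of Lemma 2

Put $\varepsilon=k\sqrt{\mu\log(1/\mu)}$, so that the speed is $\mu\varepsilon$. For small $\mu$ we have $\mu\le\varepsilon\le1$. The constants in this proof do not depend on $k$, although the required smallness of $\mu$ does.

**Choice of $\rho$.** Let $J(m)=\partial_xF(X(m),P(m))$. By (2) and Taylor's theorem,
$$v(m+1)=v(m)+\mu J(m)\big(v(m)+M(m+1)\big)+O(\mu\varepsilon).\tag{5}$$
By (4), $J(m)$ is a continuous function of $X(m)$ and $q(c(m))$. Moreover,
$$q_e(c(m))=\frac{X_e(m)+v_e(m)}{D\mathbf 1\{e^-=o\}+\sum_{e'^+=e^-}X_{e'}(m)},$$
and the denominator is positive at $x^*$. Thus $J(m)\to J^*$ as $\Delta(m)\to0$, uniformly in the tolls.

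Write $\mathbb R^E=H_+\oplus H_-$ for the unstable and stable subspaces of $J^*$, and $u=u_++u_-$ accordingly. Choose adapted Euclidean norms $|\cdot|_\pm$ on them and $\alpha>0$ such that, for small $\mu$,
$$|(I+\mu J^*)u_+|_+\ge(1+2\alpha\mu)|u_+|_+,\qquad|(I+\mu J^*)u_-|_-\le(1-2\alpha\mu)|u_-|_- .$$
Set $|u|_*=|u_+|_++|u_-|_-$ and $\chi(u)=|u_+|_+-|u_-|_-$. The function $\chi$ is $1$-Lipschitz for $|\cdot|_*$.

By (3), the conditional covariance $\Sigma(m)$ of $M(m+1)$ satisfies
$$\Sigma(m)\succeq\sigma^2(I-T)\operatorname{diag}(X(m))^2(I-T)^\top .$$
Since $x^*>0$ and $(I-T)^{-1}$ is bounded, we can choose $\rho$ so that $\Delta(m)<\rho$ has two consequences. First, $J(m)-J^*$ has operator norm at most $\alpha$ for $|\cdot|_*$. Second, $J(m)^{-1}$ and $\Sigma(m)^{-1}$ are bounded.

Condition on $\mathcal F_n$, and let $\tau$ be the first $m\ge n$ with $\Delta(m)\ge\rho$.

**Change of measure.** We will define adapted vectors $z(m)$, called pushes, with $|z(m)|\le C\varepsilon$ and $z(m)=0$ for $m\ge\tau$. Let $\psi(m)=\Sigma(m)^{-1}J(m)^{-1}z(m)$ for $m<\tau$, and $\psi(m)=0$ otherwise.

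Define $\tilde{\mathbb P}$ by multiplying the conditional law of the noise at step $m+1$ by
$$1+\psi(m)^\top M(m+1),\qquad n\le m<n+w .$$
This factor has conditional mean one and is positive for small $\mu$. Under $\tilde{\mathbb P}$, the vectors $J(m)M(m+1)-z(m)$ are bounded martingale differences. Let $N$ be their filter started at $n$, and put $u=v-N$. By (5),
$$u(m+1)=u(m)+\mu J(m)u(m)+\mu z(m)+\mu(I+J(m))N(m)+O(\mu\varepsilon).$$

Suppose that $m<\tau$ and $|N(m)|\le\varepsilon$. Suppose also that $z(m)\in H_+$ is zero or points along $(I+\mu J^*)u_+(m)$; any direction in $H_+$ is allowed if that vector is zero. Then, for a constant $L>0$ that does not depend on the pushes,
$$\chi(u(m+1))\ge\chi(u(m))+\mu\big(\alpha|u(m)|_*+|z(m)|_+-L\varepsilon\big).\tag{6}$$

We now define the pushes recursively. Take $z(m)$ in the direction just described, with $|z(m)|_+=2L\varepsilon$, if all of the following hold: $m<\tau$, $|\chi(u(m))|\le2L\varepsilon/\alpha$, and at most $4/(\alpha\mu)$ nonzero pushes have been made so far. Otherwise take $z(m)=0$.

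**Escape under $\tilde{\mathbb P}$.** Suppose that $|N|\le\varepsilon$ on $[n,n+w]$ and that $\tau>n+w$. We have $|u|_*\ge|\chi(u)|$. So by (6), $\chi$ increases by at least $\mu L\varepsilon$ at each push, and by at least $\mu\alpha|\chi|/2$ at each step outside the band $|\chi|\le2L\varepsilon/\alpha$.

The band has width $4L\varepsilon/\alpha$. By induction, $\chi$ is increasing and the limit on the number of pushes never prevents a push. Starting from a value at least $-C$, it therefore exceeds any given constant within $O(\mu^{-1}\log(1/\mu))$ steps. But $|\chi|\le C(\rho+1)$ before $\tau$, which is a contradiction if $C_1$ is large.

Lemma 5 now gives, for small $\mu$,
$$\tilde{\mathbb P}(\tau>n+w)\le\tilde{\mathbb P}(\max|N|>\varepsilon)\le C\log(1/\mu)\,\mu^{k^2/C}\le\tfrac12 .$$

**Cost of the change of measure.** By the chain rule and $\log(1+t)\le t$, the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is at most
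$$\tilde{\mathbb E}\sum_m\psi(m)^\top\Sigma(m)\psi(m)\le C\varepsilon^2/\mu=Ck^2\log(1/\mu).$$
Then (A2) gives $\mathbb P(\tau\le n+w)\ge\frac14\mu^{2Ck^2}$. Choose $k$ with $2Ck^2<\theta$. ∎

### B.3. Proof of Lemma 3

For $i=1,2,3$, let $y_i=x_{Ai}-x_{Bi}$ and $s_i=x_{Ai}+x_{Bi}-1$. Then $|x-x^*|^2=(|y|^2+|s|^2)/2$. Put $g=\beta/2>8$ and $\Theta(y)=y_3+\gamma(y_1+y_2)$. In these coordinates, $F(\cdot,0)$ splits into the two fields
$$s\mapsto(-s_1,\ s_1-s_2,\ s_2-s_3),\qquad G(y)=-y+\big(-\tanh(g\Theta(y)),\ y_1,\ y_2\big).\tag{7}$$

**Spectrum.** The $s$-block has only the eigenvalue $-1$. For $\gamma=0$, the eigenvalues of $G'(0)$ are $-1-g^{1/3}$ and $-1+g^{1/3}\exp(\pm\mathrm i\pi/3)$. So for small $\gamma$ there is a real eigenvalue $\omega_0<-1$ and a nonreal pair $\omega,\bar\omega$ with $\operatorname{Re}\omega>0$. The instance is therefore unstable.

Let $\zeta$ be a nonzero complex linear functional with $\zeta\circ G'(0)=\omega\zeta$. Its kernel in $\mathbb R^3$ is the eigenline of $\omega_0$.

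**A quadratic form.** The set $\mathcal B^+$ does not depend on $\gamma$. So there is $g_0>0$ such that, for $\gamma\le1$ and at each point of $\mathcal B^+$, we have $G(y)=A_{\hat g}y$ for some $\hat g\in[g_0,g]$, where
$$A_{\hat g}y=-y+(-\hat g\,\Theta(y),\ y_1,\ y_2).$$
Let $\delta_1=g_0/(2+g^2)$ and
$$Q(y)=\tfrac12y_2^2-y_1y_3+\delta_1y_2(y_1+y_3).$$
For $\gamma=0$, a direct computation gives
$$\nabla Q(y)\cdot A_{\hat g}y+2Q(y)=\hat g y_3^2+\delta_1\big(y_1^2+y_2^2+y_1y_3-\hat g y_2y_3\big)\ge\tfrac{\delta_1}2|y|^2 .$$
The inequality uses $|y_1y_3|\le(y_1^2+y_3^2)/2$ and $\hat g|y_2y_3|\le(y_2^2+g^2y_3^2)/2$. A positive $\gamma$ adds a term $O(\gamma|y|^2)$. Hence, for small $\gamma$,
$$\nabla Q(y)\cdot A_{\hat g}y+2Q(y)\ge\tfrac{\delta_1}4|y|^2\qquad\text{for all }y\in\mathbb R^3,\ \hat g\in[g_0,g].\tag{8}$$

Take $\hat g=g$ and $0\ne y\in\ker\zeta$. Then (8) gives $2(\omega_0+1)Q(y)>0$, so $Q(y)<0$. By compactness of the unit sphere, $C|\zeta(y)|^2-Q(y)$ is positive definite for large $C$.

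**No return.** Assume $\mu\le\kappa\le1$. By (8),
$$Q(y(n+1))\ge(1-2\mu)Q(y(n))-C\mu\kappa .$$
So $Q(y(n))\ge-C\kappa$ for all $n\ge m_1$. The triangular $s$-block of (7) likewise gives $|s(n)|\le C\kappa$. Writing $\zeta_n=\zeta(y(n))$, we obtain
$$|x(n)-x^*|^2\le C(|\zeta_n|^2+\kappa),\qquad n\ge m_1.\tag{9}$$

Put $t=\sqrt\kappa$. If $t$ is small relative to $\rho_1$, then (9) gives $|\zeta_{m_2}|\ge t$. Whenever $t\le|\zeta_n|\le2t$, (9) gives $|y(n)|^2\le Ct^2$. Since $G(y)=G'(0)y+O(|y|^2)$, for small $t$ we then have
$$|\zeta_{n+1}|\ge|1+\mu\omega|\,|\zeta_n|-C\mu t^2\ge|\zeta_n|+\mu\big(t\operatorname{Re}\omega-Ct^2\big)\ge|\zeta_n| .$$
For small $\mu$, one step changes $\zeta_n$ by less than $t$. Hence $|\zeta_n|\ge t$ for all $n\ge m_2$, and so $|x(n)-x^*|\ge t/C>\kappa$. ∎

### B.4. Proof of Theorem 2

The field $F(x,p)$ depends on the tolls only through $\Pi=\sum_i(p_{Ai}-p_{Bi})$, and $F(x^*,0)=0$. Choose $L\ge1$ such that
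$$|F(x,p)-F(x',p')|\le L(|x-x'|+|\Pi-\Pi'|),\qquad\Delta\le L(|X-x^*|+|\Pi|).$$
Take $\rho$ and $k$ from Lemma 2 with $\theta=1/4$. Put $\rho_1=\rho/(2L)$, take $\kappa\le\min\{\rho_1,1\}$ from Lemma 3, and let $\eta=\kappa/(4L)$.

Divide the steps after $n_0$ into blocks of length $3m$, where $m=\lfloor\eta/(36ka_*)\rfloor$. Within a block, $\Pi$ changes by at most $\eta/2$. We show that the expected average error in each block, conditioned on the past, is at least a positive constant.

*Case 1: $|\Pi|\ge\eta$ at the start of the block.* The first coordinate of $F(x^*,p)$ is $-\frac12\tanh(g\Pi)$. So throughout the block,
$$L\Delta\ge|F(x^*,P)|\ge\tfrac12\tanh(g\eta/2).$$
Apply Lemma 1 on consecutive intervals of $\lceil1/\mu\rceil$ steps.

*Case 2: $|\Pi|<\eta$ at the start of the block.* Then $|\Pi|\le2\eta$ throughout. Let $N$ be the filter of $M$ started at the beginning of the block. Two events have conditional probability tending to one, uniformly, as $\mu\to0$.

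- The bound $|N|\le\eta$ holds throughout the block. This follows from Lemma 5, because $m$ is at most polynomial in $1/\mu$.
- We have $\Delta\ge\rho$ at some step in the middle third. That third contains at least $\mu^{-1/2}/(C\log^{3/2}(1/\mu))$ disjoint windows as in Lemma 2. In each, the conditional probability of escape is at least $\mu^{1/4}$.

Suppose both events occur, and let $x=X-N$. Then $x(n)\in\mathcal B^+$ and $x(n+1)=x(n)+\mu(v(n)+N(n))$, where
$$|v(n)+N(n)-F(x(n),0)|\le3L\eta+\eta\le\kappa .$$
At the escape step, $|x-x^*|\ge\rho/L-3\eta\ge\rho_1$.

If $|x-x^*|\le\kappa$ at some step in the first third, Lemma 3 gives $|x-x^*|>\kappa$ throughout the last third. Otherwise $|x-x^*|>\kappa$ throughout the first third. Either way, $|X-x^*|\ge\kappa/2$ on a third of the block.

The two cases prove $\mathrm{Err}\ge\delta$. Finally, with $\gamma\le1$,
$$\sum_eX_e\ell_e(X_e)-\sum_ex_e^*\ell_e(x_e^*)\ge\gamma s_1+\gamma s_2+s_3+\gamma|X-x^*|^2 .$$
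The $s$-block of (7) does not depend on the tolls, so $\mathbb E\,s(n)\to0$. This gives the claim about total latency. ∎

### B.5. Proof of Lemma 4

Number the nodes by a topological order $\iota$, and let $\|u\|=\sum_e2^{-\iota(e^-)}|u_e|$. The choice probabilities at each node sum to one, so $\|T(c)u\|\le\frac12\|u\|$ for all $c$. Hence
$$\|((1-\mu)I+\mu T(c))u\|\le(1-\mu/2)\|u\| .\tag{10}$$

**Choice of $\Lambda$.** Consider costs $\ell(x)+p^\circ$ with $x\in\mathcal B$. From each node, the marked path costs at most $C$, while every other path costs at least $\Lambda$. So $q_e\le C\exp(-\beta\Lambda)$ on unmarked links. By (4), and because the probabilities at a node sum to one, all first derivatives of $q$ are $O(\exp(-\beta\Lambda))$ at these costs. Fix $\Lambda$ so large that
$$\|f(x,\ell(x)+p^\circ)-f(x,c^\circ)\|\le\tfrac14\|x-x^\circ\|,\qquad x\in\mathcal B.\tag{11}$$

**Bounded tolls.** Assume $\Gamma\mu\le1$. After step $n_0$, every update moves each toll toward $p_e^\circ$ or $r_e-\ell_e(X_e)$ without overshooting. These targets lie in a fixed bounded interval. The reset steps bring the tolls into that interval within a deterministic time, and they stay there. In every later cycle, $P(j)=p^\circ$ for $n_1/2\le j\le n_1$, because $C/a\le n_1/2$.

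**The unclipped process.** Fix such a cycle. We first study the process that starts the cycle in the same state and uses the same noise, but omits the clipping during tracking. Its loads and tolls obey the same bounds.

Let $N$ and $N'$ be the filters of $M(j+1)$ and $\operatorname{diag}(\ell'(X(j)))M(j+1)$, started at $j=0$. Set $r(j)=c^\circ$ for $j<n_1$, and define
$$U=X-h(r)-N,\qquad V=W-N',\qquad\nu=\|N\|+\|N'\|+\mu .$$
The reference moves by $O(\mu^2)$ per step, and $f(x,r)=-(I-T(r))(x-h(r))$. With the right sides evaluated at step $j$, (2) therefore gives
$$U(j+1)=\big((1-\mu)I+\mu T(r)\big)U+\mu T(r)N+\mu\big(f(X,r+W)-f(X,r)\big)+O(\mu^2).$$
For $n_1/2\le j<n_1$, (10) and (11) yield
$$\|U(j+1)\|\le(1-\mu/4)\|U\|+C\mu\nu .\tag{12}$$

For $j\ge n_1$, Taylor expansion of $\ell$ gives
$$V(j+1)=(1-\Gamma\mu)V+\mu(1-\Gamma)N'+\mu\operatorname{diag}(\ell'(X))f(X,r+W)+O(\mu^2).$$
Also $\|f(X,r+W)\|\le C(\|U\|+\|V\|+\nu)$. So there is $L\ge1$, independent of $\Gamma$, such that
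$$\begin{aligned}\|U(j+1)\|&\le(1-\mu/2)\|U\|+L\mu(\|V\|+\nu),\\ \|V(j+1)\|&\le(1-\Gamma\mu)\|V\|+L\mu(\|U\|+\|V\|)+(L+\Gamma)\mu\nu .\end{aligned}$$
Choose $\Gamma=4L^2+L+1$ and put $\Psi=\|U\|+\|V\|/(4L)$. Then
$$\Psi(j+1)\le(1-\mu/4)\Psi(j)+C\mu\nu(j).\tag{13}$$

At $j=n_1$ we have $W=\ell(X)-\ell(x^\circ)$, so $\Psi(n_1)\le C(\|U(n_1)\|+\nu(n_1))$. Iterate (12) and (13), noting that the initial term $C(1-\mu/4)^{n_1/2}$ is at most $\mu$. For $n_1\le j<n_2$ we obtain
$$|X(j)-h(r(j))|+|W(j)|\le C\Big(\nu(j)+\nu(n_1)+\mu\sum_{i<j}(1-\mu/4)^{j-1-i}\nu(i)\Big).\tag{14}$$
By Lemma 5 and Minkowski's inequality, the left side has second moment $O(\mu)$.

**Restoring the cap.** For a large constant $K'$, Lemma 5 also gives
$$\mathbb P\Big(\max_{j\le n_2}\nu(j)>K'\sqrt{\mu\log(1/\mu)}\Big)\le C\mu^{-2+K'^2/C}\le\mu .$$
Outside this event, (14) shows that every tracking correction $\Gamma\mu|W(j)|$ is at most $C\Gamma K'a_*$. Take $K=\max\{1,C\Gamma K'\}$. With probability at least $1-\mu$, the actual and unclipped processes then agree throughout the cycle.

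For $j\ge2n_1$ we have $h(r)=x^*$ and $P-p^*=W-(\ell(X)-\ell(x^*))$. The unclipped process therefore has mean-square error $O(\mu)$. The event on which the two processes differ contributes a further $O(\mu)$, since loads and tolls are bounded. ∎

### B.6. Proof of the converse in Theorem 3

Let $S(n)=\sum_{e^-=o}X_e(n)-D$. Whatever the tolls,
$$S(n+1)=(1-\mu)S(n)+\mu\Big(D(\xi_0(n+1)-1)-\sum_{e^-=o}(\xi_e(n+1)-1)X_e(n)\Big).$$
Hence $\mathbb ES(n)\to0$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb ES(n+1)^2\ge(1-\mu)^2\,\mathbb ES(n)^2+\mu^2\sigma^2\big(D+\mathbb ES(n)\big)^2/|E| .$$
So $\liminf_n\mathbb ES(n)^2\ge\sigma^2D^2\mu/(2|E|)$. The claim follows from $S^2\le|E|\,|X-x^*|^2$. ∎
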